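\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathbb{F}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ex}{\mathop{\mathbb{E}}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\wt}{wt}

\title{Storage Enforcement without Isolation\\
for Servers with Bounded Quantum Resources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A user leaves a $k$-bit file $x$ with a server and later wants to check that
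this particular server has it. Husain, Ko, Rudra and Uurtamo showed that an
audit of $O(\log k)$ bits forces an isolated server to store almost $C(x)$
bits, where $C(x)$ is the Kolmogorov complexity of $x$. Isolation is
essential there. A server that can reach an accomplice passes any classical
audit by relaying it, at a cost no larger than the audit itself.

We give audits for which relaying costs as much as the file. The user sends
BB84 qubits directly to the server, which answers with classical bits. An
honest server stores $x$ unencoded and needs a quantum processor of
polylogarithmic size. We assume that the qubits a cheating server holds at
the start of the audit, together with those it exchanges with its accomplice
during the audit, number at most $E$. Then, for every fixed $\eta>0$, an audit
of $(1+\eta)E+\mathrm{polylog}\,k$ qubits ensures that the bits the server
stored plus the bits it downloaded during the audit number at least
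$C(x)-O(E)-\mathrm{polylog}\,k$. The server and the accomplice have unlimited
computing power, the server may upload as much as it likes, and no message is
timed. No protocol with short classical messages achieves this with $E$
qubits, so the leading term is optimal up to the factor $1+\eta$.

A user with polylogarithmic memory can run polynomially many such audits,
whatever $E$ is, and obtain one verdict on all of them at the end. Under the
same bound on $E$, each of several colluding servers must then store or
download its own copy of a replicated file. The proof combines Kolmogorov
complexity with list decoding from a subspace.
\end{abstract}

\section{Introduction}

A user sends a string $x\in\{0,1\}^k$ to a server and keeps only a few bits
for herself. Later she audits the server. Proofs of retrievability and of data
possession~\cite{JK07,PDP,DVW09} convince her that $x$ can be recovered.
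Storage enforcement~\cite{GJM02} convinces her that the server has given up
the space that $x$ requires. Husain, Ko, Rudra and Uurtamo~\cite{HKRU}
observed that the right measure of this space is the Kolmogorov complexity
$C(x)$. They enforced $C(x)-O(\log k)$ bits against a computationally
unbounded server by asking it for one random symbol of a list-decodable
encoding of $x$. They extended this to colluding servers and, following a
suggestion of Lipton, to squeezing a virus out of a remote machine.

In these results each server answers on its own. Suppose instead that it has a
network connection. It can then delete $x$, forward the challenge to an
accomplice who has a copy, and return the reply. Ten servers that are paid for
ten replicas can keep one, and a virus can leave the audit to a helper. The
attack works against every classical protocol, with or without cryptography,
and making an audit more succinct only makes the attack cheaper. What the user
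learns is that \emph{someone} has $x$.

The known ways to tie an audit to one machine use trusted hardware or timing.
With timing, one assumes that the accomplice is too far away to reply before a
deadline~\cite{BDS11,BGMT24}. Laeuchli and Trujillo-Rasua~\cite{LT25} describe
attestation against a network attacker without trusted hardware as open even
for quantum protocols, and their own quantum protocol again needs a distant
accomplice. Appendix~\ref{app:tables} has a fuller comparison.

We show that a short audit can force a \emph{long} conversation with the
accomplice, however near he is. The challenges are qubits in the four BB84
states~\cite{BB84}. Qubits can be forwarded or teleported, so the quantum
resources of a cheating server have to be limited, as in the bounded quantum
storage model~\cite{DFSS05}. Let $E$ bound the number of qubits that it holds
when the audit starts plus the number that it exchanges with the accomplice
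during the audit. The stored qubits may be entangled with the accomplice, and
the temporary workspace is unlimited. Our main result is that, except with
probability $\eps$, the user rejects unless
\[
(\text{bits stored})+(\text{bits downloaded during the audit})
\;\ge\; C(x)-O(Q).
\]
Here $Q=(1+\eta)E+O_\eta\big(\log k\,(\log(1/\eps)+\log\log k)\big)$ is the
number of qubits in the audit and $\eta>0$ is any constant
(Corollary~\ref{cor:optimal}). For polylogarithmic $E$ and an incompressible
file, a server that stores little must download almost $k$ bits to answer a
polylogarithmic audit. Any audit with at most $E$ qubits can be relayed
cheaply (Theorem~\ref{thm:relay}), so the threshold is sharp.

The user's memory need not grow with $E$. With one stored hash value she can
run a long sequence of audits on any number of servers, and check all of them
at the end (Theorems~\ref{thm:onehash} and~\ref{thm:multi-onehash}). The
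inequality then holds for every server in every audit. Thus, up to the
additive loss, whatever a server does not store must be downloaded again each
time.

We note the limits of these results. The user needs a quantum channel that
ends at the server. The inequality bounds storage only to the extent that
downloads are capped, metered or costly. Stored qubits count towards $E$ even
if they are not entangled with the accomplice, and we do not know whether this
is necessary. Finally, as in~\cite{HKRU}, each verdict uses up the secret that
was stored for it, and we give no efficient procedure for extracting $x$.

\paragraph{Our techniques:}
A codeword $H(x)$ of length $2^m$ defines a basis for $m$ qubits: multiply the
Hadamard basis by the signs $(-1)^{H(x)_\beta}$. The honest server measures
each challenge in this basis. The user can spot-check the outcome from two
symbols of $H(x)$, but the server does not know which two.

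Fix everything classical that a cheating server sees during an audit. The
accomplice can still influence its measurement, but only through $E$ qubits.
The measurement operator is therefore confined to a subspace of dimension
$2^E$, which can be computed from the server's view. This subspace takes the
place of the received word in~\cite{HKRU}. A Johnson-type bound shows that few
files have a basis vector near it, and we show that the server is unlikely to
pass unless $x$ is one of them. The server's view may be far longer than $x$,
so it cannot serve as a description. We sum over all views instead, and pay
only for the downloaded bits.

To save memory, the user reveals each challenge once it has been answered and
lets the server supply the two symbols. She checks these later by standard
methods from interactive proofs. The difficulty is that the server can now
keep qubits from one challenge, learn how they were prepared, and adapt. We
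split the challenges into a part close to the announced outcomes and a part
far from them. A generating function shows that the far part is rejected. On
the close part, the revealed challenges can be replaced by independent ones at
a cost that the list-decoding bound absorbs.

\paragraph{Another application:}
To clean a remote machine, one fills its memory with a random string and
audits it~\cite{PT10,HKRU}. Our audit allows the machine to stay on the
network. Under the bound on $E$, each bit downloaded during the audit lets it
retain at most one more bit of its old contents (Corollary~\ref{cor:virus}).

\section{Preliminaries}

Logarithms are to base $2$, $h$ is the binary entropy function, $|y|$ is the
length of $y$, and $\wt$ is Hamming weight. We assume that $k\ge2$ and that
$\eps=2^{-\lambda}$ for an integer $\lambda\ge1$. We write $\Tr$ for the trace
of an operator and $\tr:\F_{2^m}\to\F_2$ for the field trace.

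\subsection{Verification Protocol}

In the pre-processing step the user $U$ computes a secret from $x$ and sends
$x$, and nothing else, to the server. The audit takes place later.

When the audit starts, the memory of a cheating server consists of a classical
string $y$ and some qubits. The \emph{accomplice} is an arbitrary quantum party
who knows $x$ and $y$, and whose state may be entangled with these qubits. The
string and the joint state may depend on $x$ in any way. If $y$ is random, we
condition on it.

The string $y$ includes the server's program. On input $y$, a fixed universal
machine outputs a finite tree of instructions. An instruction creates a qubit,
applies a gate with algebraic entries, measures a qubit, or sends or reads a
bit or a qubit. The tree branches on measurement outcomes and on bits read.
Its size and its workspace are unrestricted.

The server is \emph{$E$-bounded} if, on every path, its initial qubits and the
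qubits it sends to or reads from the accomplice number at most $E$ in total.
Qubits from $U$ are delivered to the server, and passing them on counts
towards $E$. We let $b$ denote the number of classical bits that the server
reads from the accomplice during the audit. This is a random variable.
Classical bits sent to the accomplice are not counted.

\begin{definition}
A verification protocol has \emph{resource bound} $(S,Q,c)$ if $U$ stores $S$
bits and the audit consists of $Q$ qubits and $c$ classical bits. It has
\emph{verification guarantee} $(E,\eps,\Delta)$ if the honest server is always
accepted and, for every $x$, every $E$-bounded server and every accomplice,
\[
\Pr\big[\,U\text{ accepts and } b<C(x\mid y)-\Delta\,\big]\le\eps .
\]
\end{definition}

By~\eqref{eq:chain} below, $b\ge C(x\mid y)-\Delta$ implies
$|y|+b\ge C(x)-\Delta-O(\log k)$, the form used in the introduction.

\subsection{List Decodability}

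Let $n=2^m$ and let $H:\{0,1\}^k\to\{0,1\}^n$ be a code whose positions are
indexed by $\beta\in\{0,1\}^m$. Our codes are computable from $k$ and $m$. For
$w\in\{0,1\}^m$ put
\[
u_{x,w}=\frac1{\sqrt n}\sum_\beta(-1)^{H(x)_\beta+w\cdot\beta}\ket\beta .
\]
For each $x$, these $n$ vectors form an orthonormal basis of $\C^n$.

\begin{definition}
The code $H$ is \emph{$\mu$-unbiased} if
$|\langle u_{x,w}|u_{x',w'}\rangle|\le\mu$ for all $x\ne x'$ and all $w,w'$.
\end{definition}

Parseval's identity gives $\mu^2\ge1/n$. For an explicit code, identify
$\{0,1\}^m$ with $\F_{2^m}$ linearly. Cut $x$ into $d=\lceil k/m\rceil$ field
elements $a_0,\dots,a_{d-1}$, padding with zeros, and let
$P_x(Y)=\sum_j a_jY^j$. The \emph{polynomial code} is
\[
H(x)_\beta=\tr\big(\beta^3P_x(\beta^2)\big).
\]
It is a subcode of a dual BCH code.

\begin{lemma}\label{lem:code}
The polynomial code is $\mu$-unbiased for $\mu=2k\,2^{-m/2}$.
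\end{lemma}

\begin{proof}
The Weil--Carlitz--Uchiyama bound~\cite[Theorem~5.38]{LN} states that
$|\sum_\beta(-1)^{\tr g(\beta)}|\le(\deg g-1)2^{m/2}$ for every
$g\in\F_{2^m}[Y]$ of odd degree. Choose $a$ with
$(w\oplus w')\cdot\beta=\tr(a\beta)$ for all $\beta$, and take
$g(Y)=Y^3P_{x\oplus x'}(Y^2)+aY$. Its degree is odd and at most
$2d+1\le2k+1$.
\end{proof}

The next lemma is our list-decoding bound. Its proof is the usual
second-moment argument for the Johnson bound.

\begin{lemma}\label{lem:johnson}
Let $u_1,\dots,u_L$ be unit vectors with $|\langle u_i|u_j\rangle|\le\nu$ for
$i\neq j$. Let $P$ be an orthogonal projector of rank at most $R$ such that
$\|Pu_i\|^2\ge\delta>0$ for all $i$. If $2R\nu^2\le\delta^2$, then
$L\le2R/\delta^2$.
\end{lemma}

\begin{proof}
Let $A=\sum_i\proj{u_i}$. By Cauchy--Schwarz,
\[
L^2\delta^2\le(\Tr PA)^2\le R\,\Tr A^2\le R(L+L^2\nu^2)\le RL+L^2\delta^2/2.
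\qedhere
\]
\end{proof}

\subsection{Plain Kolmogorov Complexity}

The complexity $C(x\mid y)$ is the length of a shortest program that outputs
$x$ on input $y$, and $C(x)$ is the case of empty $y$. We use three standard
facts~\cite{LV}. First, if a set of at most $M$ strings can be computed from
$y$ and $p$ further bits, then its members satisfy
$C(x\mid y)\le\log M+O(p+1)$. Second, for each $y$, fewer than $2^a$ strings
have $C(x\mid y)<a$. Third, for $x\in\{0,1\}^k$ and any strings $y,y_0$,
\begin{equation}\label{eq:chain}
C(x\mid y_0)\le C(y\mid y_0)+C(x\mid y)+O(\log k).
\end{equation}

\section{One Remote Party Result}

\subsection{Probes}

A \emph{probe} is a uniformly random pair
$\xi=(\beta,i)\in\{0,1\}^m\times\{1,\dots,m\}$. Its state $\psi_\xi$ is
$\ket\beta$ with a Hadamard gate applied to qubit $i$, which is a product of
BB84 states. Let $\beta'$ be $\beta$ with bit $i$ flipped. An answer
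$w\in\{0,1\}^m$ is \emph{correct} if
\begin{equation}\label{eq:check}
w_i=\beta_i\oplus H(x)_\beta\oplus H(x)_{\beta'},
\end{equation}
and \emph{wrong} otherwise. The honest server measures $\psi_\xi$ in the basis
$(u_{x,w})_w$. It does so by applying the diagonal unitary
$O_x\ket\beta=(-1)^{H(x)_\beta}\ket\beta$ and measuring every qubit in the
Hadamard basis.

\begin{lemma}\label{lem:probe}
The honest answer is always correct. Moreover $\Ex_\xi\proj{\psi_\xi}=I/n$,
and for each fixed $w$,
\[
\Ex_\xi\Big[\mathbf 1\{w\text{ is wrong}\}\,\proj{\psi_\xi}\Big]
=\frac1n\sum_{z\in\{0,1\}^m}\frac{\wt(z)}m\,\proj{u_{x,w\oplus z}} .
\]
\end{lemma}

\begin{proof}
Fix $i$, and let $X_i$ flip qubit $i$. The orthonormal bases
$(\psi_{\beta,i})_\beta$ and $(u_{x,w})_w$ both diagonalize $O_xX_iO_x$. The
eigenvalue of $\psi_{\beta,i}$ is $-1$ raised to the right side
of~\eqref{eq:check}, and the eigenvalue of $u_{x,w}$ is $(-1)^{w_i}$. This
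proves the first two claims. It also shows that the projector onto the
eigenspace of $-(-1)^{w_i}$ equals both
$\sum_{\beta:\,w\text{ wrong}}\proj{\psi_{\beta,i}}$ and
$\sum_{z:\,z_i=1}\proj{u_{x,w\oplus z}}$. Divide by $n$ and average over $i$.
\end{proof}

\subsection{The Main Theorem}

\begin{theorem}\label{thm:main}
Let $H$ be a computable $\mu$-unbiased code of block length $2^m$. Let
$t\ge1$ and $r,E\ge0$ be integers, and let $0<\rho\le1/2$. Suppose that
\begin{align}
24\,m\,2^re^{-\rho t/2}&\le\eps,\label{eq:condA}\\
E+2\lambda+7&\le t\,\big(2\log(1/\mu)-4h(\rho)m-2\big).\label{eq:condB}
\end{align}
Then there is a verification protocol with resource bound
$(t(m+\lceil\log m\rceil+1),\,mt,\,mt)$ and verification guarantee
$(E,\,\eps,\,5mt+c_0\log(kmt))$, for a constant $c_0$. It consists of $t$
probes and tolerates $r$ wrong answers. The guarantee holds even if the
accomplice is told each probe as soon as the server has answered it.
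\end{theorem}

\begin{proof}
We first describe the protocol. In the pre-processing step, $U$ does the
following.
\begin{enumerate}
\item She picks independent probes $\xi=(\xi_1,\dots,\xi_t)$.
\item She stores each probe together with the right side of~\eqref{eq:check},
and sends $x$ to the server.
\end{enumerate}
In the audit, she does the following.
\begin{enumerate}
\item For $a=1,\dots,t$, she sends $\psi_{\xi_a}$ and waits for an answer
$w_a$.
\item She accepts if at most $r$ answers are wrong.
\end{enumerate}
The resource bound is clear, and the honest server is accepted by
Lemma~\ref{lem:probe}. Now fix $x$, an $E$-bounded server with string $y$, and
an accomplice who learns $\xi_a$ once $w_a$ has been sent. Put $R=2^E$. We
write $\psi_\xi=\bigotimes_a\psi_{\xi_a}$, and
$u_{x,W}=\bigotimes_a u_{x,w_a}$ for $W=(w_1,\dots,w_t)$.

\paragraph{Step 1: a normal form.}
Replace each qubit exchanged with the accomplice by
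teleportation~\cite{teleport}, using an EPR pair shared in advance. After
padding, the server starts with exactly $E$ qubits, exchanges only classical
bits with the accomplice, and reads at most $2E$ more bits than before. We also
let it finish by measuring every qubit it has. The new tree can be computed
from $y$ and $E$. By giving the accomplice a purification and deferring his
measurements, we may assume that the initial joint state is a unit vector
$\Phi$, and that he measures only the bits he sends.

A leaf $j$ of the tree determines the answers $W_j$ and the number $b_j$ of
bits read from the accomplice. The server's gates and projections on the path
to $j$ compose to a linear functional $\bra{v_j}$ on
$(\C^n)^{\otimes t}\otimes\C^R$. The vector $v_j$ has algebraic entries and can
be computed from the tree. The accomplice's operations along this path compose
to a contraction $K_{\xi,j}$ on his own registers. For
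$\phi\in(\C^n)^{\otimes t}$ define
\[
A_{\xi,j}\,\phi=(\bra{v_j}\otimes K_{\xi,j})(\phi\otimes\Phi),
\qquad F_{\xi,j}=A_{\xi,j}^\dagger A_{\xi,j}.
\]
Given $\xi$, the leaf $j$ is reached with probability
$\|A_{\xi,j}\psi_\xi\|^2$. If the server were sent maximally mixed states while
the accomplice was still told $\xi$, this probability would be
$\Tr F_{\xi,j}/n^t$. Therefore
\begin{equation}\label{eq:total}
\sum_j\Tr F_{\xi,j}=n^t\qquad\text{for every }\xi .
\end{equation}

Write the reduced operator of $(I\otimes K_{\xi,j})\Phi$ on $\C^R$ as
$\sum_p s_p\proj{\varphi_p}$, where $(\varphi_p)$ is an orthonormal basis and
$0\le s_p\le1$. Then
\begin{equation}\label{eq:F}
F_{\xi,j}=\sum_p s_p\proj{v_{j,p}},\qquad
v_{j,p}=(I\otimes\bra{\varphi_p})\,v_j .
\end{equation}
So $F_{\xi,j}$ is supported on the subspace
$\{(I\otimes\bra\varphi)v_j:\varphi\in\C^R\}$. This subspace has dimension at
most $R$ and depends only on the tree and on $j$. Let $P_j$ be the projector
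onto it. From~\eqref{eq:F} we also get $F_{\xi,j}\preceq\Tr_{\C^R}\proj{v_j}$.
The right side does not depend on $\xi$, so averaging over $\xi$ gives
\begin{equation}\label{eq:weight}
\Pr[j]\le\omega_j:=\|v_j\|^2/n^t .
\end{equation}

\paragraph{Step 2: the lists.}
Call $Z\in\{0,1\}^{mt}$ \emph{light} if $\wt(Z)\le\rho mt$, and let
$V\le2^{h(\rho)mt}$ be the number of light strings. Put
$\delta=\eps/(8V^22^t)$ and
\[
\LL_j=\big\{x'\in\{0,1\}^k:\ \|P_j\,u_{x',W_j\oplus Z}\|^2\ge\delta
\text{ for some light }Z\big\}.
\]
Condition~\eqref{eq:condB} implies $2R\mu^{2t}\le\delta^2$. Choose one
witnessing vector for each $x'\in\LL_j$. Their pairwise inner products are at
most $\mu^t$ in absolute value, so Lemma~\ref{lem:johnson} gives
\begin{equation}\label{eq:list}
|\LL_j|\le2R/\delta^2\le\mu^{-2t}\le2^{mt}.
\end{equation}
In the next two steps we prove that
\begin{equation}\label{eq:goal}
\Pr[\,U\text{ accepts and }x\notin\LL_j\,]\le\eps/2 .
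\end{equation}
Let $\Pi_{j,c}$ project onto the span of the vectors $u_{x,W_j\oplus Z}$ with
$\wt(Z)=c$, and let $\Pi_j=\sum_{c\le\rho mt}\Pi_{j,c}$. We split $\psi_\xi$
into its far part $(I-\Pi_j)\psi_\xi$ and its close part $\Pi_j\psi_\xi$.

\paragraph{Step 3: the far part.}
For a complex number $\zeta$ with $|\zeta|^2=e^{1/(2m)}$, define
\[
D_w=\sum_z\zeta^{\wt(z)}\proj{u_{x,w\oplus z}} .
\]
If $W_j=(w_1,\dots,w_t)$, then
$\bigotimes_aD_{w_a}=\sum_c\zeta^c\,\Pi_{j,c}$. Let $f(\xi,j)$ be the number of
wrong answers. We claim that
\begin{equation}\label{eq:tilt}
\Ex_\xi\sum_j2^{-f(\xi,j)}
\Big\|A_{\xi,j}\bigotimes_aD_{w_a}\psi_{\xi_a}\Big\|^2\le1 .
\end{equation}
For one probe and a fixed $w$, Lemma~\ref{lem:probe} and the inequality
$(1-p)e^p\le1$ give
\begin{equation}\label{eq:oneround}
\Ex_{\xi_a}\Big[2^{-\mathbf 1\{w\text{ wrong}\}}
D_w\proj{\psi_{\xi_a}}D_w^\dagger\Big]
=\frac1n\sum_z\Big(1-\frac{\wt(z)}{2m}\Big)e^{\wt(z)/(2m)}
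\proj{u_{x,w\oplus z}}\preceq\frac In .
\end{equation}

Cut the run just after each answer. Segment $a\le t$ ends with $w_a$, and a
final segment follows $w_t$. Fix the path before segment $a$ and the probes
$\xi_1,\dots,\xi_{a-1}$. In segment $a$, the server and the accomplice jointly
perform a measurement on their current state and the $a$th challenge. Its Kraus
operators $N_g$ are indexed by the next portion $g$ of the path, which
determines the answer $w(g)$. They satisfy $\sum_gN_g^\dagger N_g=I$. They do
not depend on $\xi_a$, which has not yet been revealed. Hence,
by~\eqref{eq:oneround}, every vector $\chi$ satisfies
\[
\sum_g\Ex_{\xi_a}2^{-\mathbf 1\{w(g)\text{ wrong}\}}
\big\|N_g(\chi\otimes D_{w(g)}\psi_{\xi_a})\big\|^2
\le\sum_g\Tr\Big[N_g\Big(\proj\chi\otimes\frac In\Big)N_g^\dagger\Big]
=\|\chi\|^2 .
\]
The vector in~\eqref{eq:tilt} is obtained from $\Phi$ by applying the maps
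$\chi\mapsto N_g(\chi\otimes D_{w(g)}\psi_{\xi_a})$ for $a=1,\dots,t$, followed
by a Kraus operator of the final segment. Sum over the final segment, and then
use the last display for $a=t,t-1,\dots,1$. What remains is $\|\Phi\|^2=1$,
which proves~\eqref{eq:tilt}.

Average~\eqref{eq:tilt} over the argument of $\zeta$. The cross terms between
different powers of $\zeta$ vanish, leaving
\[
\Ex_\xi\sum_j2^{-f(\xi,j)}\sum_ce^{c/(2m)}
\|A_{\xi,j}\Pi_{j,c}\psi_\xi\|^2\le1 .
\]
We have $\sum_{c>\rho mt}e^{-c/(2m)}\le(2m+1)e^{-\rho t/2}$. Cauchy--Schwarz
over $c$ and condition~\eqref{eq:condA} now give
\begin{equation}\label{eq:far}
\Ex_\xi\sum_{j:\,f(\xi,j)\le r}\|A_{\xi,j}(I-\Pi_j)\psi_\xi\|^2
\le3m\,2^re^{-\rho t/2}\le\eps/8 .
\end{equation}

\paragraph{Step 4: the close part.}
The state of one probe has two nonzero entries, both $\pm1/\sqrt2$. Thus
$|\langle u_{x,W}|\psi_\xi\rangle|^2\le(2/n)^t$ for every $W$. Suppose that
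$x\notin\LL_j$. Since $F_{\xi,j}\preceq(\Tr F_{\xi,j})P_j$, every light $Z$
satisfies $\|A_{\xi,j}u_{x,W_j\oplus Z}\|^2\le\delta\Tr F_{\xi,j}$. Expand
$\Pi_j\psi_\xi$ in these $V$ vectors. The triangle inequality gives
\[
\|A_{\xi,j}\Pi_j\psi_\xi\|^2\le V^2(2/n)^t\,\delta\,\Tr F_{\xi,j}.
\]
By~\eqref{eq:total},
\begin{equation}\label{eq:close}
\Ex_\xi\sum_{j:\,x\notin\LL_j}\|A_{\xi,j}\Pi_j\psi_\xi\|^2
\le V^22^t\delta=\eps/8 .
\end{equation}
Now~\eqref{eq:goal} follows from~\eqref{eq:far}, \eqref{eq:close} and the
inequality $\|v+v'\|^2\le2\|v\|^2+2\|v'\|^2$.

\paragraph{Step 5: a description of $x$.}
Let $\Delta=5mt+c_0\log(kmt)$, and let $B$ be the largest integer smaller than
$C(x\mid y)-\Delta$. Suppose that, with probability more than $\eps$, the user
accepts and $b\le B$. Then $0\le B\le k+O(1)$. Let $J$ be the set of leaves with
$b_j\le B+2E$. By~\eqref{eq:goal} and~\eqref{eq:weight}, $x$ belongs to
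\[
\mathcal X=\Big\{x'\in\{0,1\}^k:\
\sum_{j\in J:\ x'\in\LL_j}\omega_j>\eps/2\Big\}.
\]

To bound $|\mathcal X|$, replace the accomplice's messages by a fixed string of
$B+2E$ bits followed by zeros. The leaves consistent with this string form a
complete measurement on a space of dimension $n^tR$, so their weights
$\omega_j$ sum to $R$. Every leaf in $J$ is consistent with some such string.
Hence $\sum_{j\in J}\omega_j\le2^{B+3E}$, and~\eqref{eq:list} gives
\[
\log|\mathcal X|\le B+3E+mt+\lambda+1\le B+5mt .
\]
The last inequality holds because $E+2\lambda+7\le mt$,
by~\eqref{eq:condB} and $\mu^2\ge1/n$.

The set $\mathcal X$ is defined by linear algebra and comparisons over the
algebraic numbers. It can therefore be computed from $y$ and the integers
$k,m,t,E,\lambda,\lfloor\rho mt\rfloor,B$, which take $O(\log(kmt))$ bits. So
$C(x\mid y)\le B+5mt+O(\log(kmt))$. For a large enough constant $c_0$, this
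contradicts the choice of $B$.
\end{proof}

\subsection{Many Audits, One Hash}

In Theorem~\ref{thm:main} the user stores more than $E$ bits. The last sentence
of that theorem lets us remove this cost. A \emph{session} consists of $N$
audits, held at any times, followed by a single verdict. We write $y_e$ for the
server's string at the start of audit $e$, and $b_e$ for the number of bits it
reads from the accomplice during that audit. Between audits the two may
exchange anything.

\begin{theorem}\label{thm:onehash}
Let $H$ be the polynomial code, let $\ell=\lceil\log k\rceil$, and
assume~\eqref{eq:condA} and~\eqref{eq:condB}. For every $N$ there is a session
protocol in which $U$ uses $O(m\ell+\log(Nt))$ bits of memory, each audit costs
$mt$ qubits and $O(mt\ell)$ bits, and the honest server is always accepted. If
the server is $E$-bounded in each audit, then for some $\Delta=O(mt+\log k)$,
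\[
\Pr\big[\,U\text{ accepts and }b_e<C(x\mid y_e)-\Delta\text{ for some }e\,\big]
\le N\eps+\frac{(2Nt+1)\,\ell}{2^m-1}.
\]
\end{theorem}

\begin{proof}
Write $\F=\F_{2^m}$. Let $M_x(Z_1,\dots,Z_\ell)$ be the multilinear polynomial
with $M_x(Y,Y^2,Y^4,\dots)=P_x(Y)$, and let
$\pi(\beta)=(\beta^2,\beta^4,\dots,\beta^{2^\ell})$. Then
$H(x)_\beta=\tr(\beta^3M_x(\pi(\beta)))$. A \emph{claim} is a pair
$(z,v)\in\F^\ell\times\F$, and it is \emph{true} if $M_x(z)=v$.

Two claims $(z,v)$ and $(z',v')$ are \emph{merged} as in~\cite{GKR08}. The
server sends a polynomial $g$ of degree at most $\ell$, which should be
$M_x(z+Y(z'-z))$. The user checks that $g(0)=v$ and $g(1)=v'$. She then
announces a random $\theta\in\F$ and keeps the claim
$(z+\theta(z'-z),g(\theta))$. If the checks pass and one of the two claims is
false, then $g$ is not the correct polynomial. In that case the new claim is
false except with probability $\ell/2^m$.

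In the pre-processing step, $U$ stores a secret random point
$\alpha\in\F^\ell$, the hash $M_x(\alpha)$, and the \emph{session claim}
$(0,M_x(0))$. In each audit she repeats the following $t$ times.
\begin{enumerate}
\item She picks a fresh probe $(\beta,i)$, sends its state, and receives an
answer $w$.
\item She reveals $(\beta,i)$. The server replies with claims at $\pi(\beta)$
and $\pi(\beta')$.
\item She evaluates~\eqref{eq:check} using the claimed values, and counts the
answer as correct or wrong.
\item She merges the two claims, one after the other, into the \emph{audit
claim}. The first claim of an audit initializes the audit claim.
\end{enumerate}
She checks that at most $r$ answers were counted as wrong. Once the audit is
over, she sends the server the point of the session claim and merges the audit
claim into it.

At the end she tests the session claim $(z,v)$ as in~\cite{CCMTV15}. She picks
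a secret random $\theta\ne0$ and sends $z$ and $z^*=(\alpha-z)/\theta$. The
server returns a polynomial $g$ of degree at most $\ell$, which should be
$M_x(z+Yz^*)$. She accepts if $g(0)=v$, $g(\theta)=M_x(\alpha)$, and all
earlier checks passed. The resource bounds and the acceptance of the honest
server follow from this description.

The point $\alpha$ is not used before the last test. So $z^*$ is uniform and
independent of $\theta$, and a false session claim passes the last test with
probability at most $\ell/(2^m-1)$. There are $2Nt$ merges. Hence the
probability that $U$ accepts although some claim was false is at most
$(2Nt+1)\ell/(2^m-1)$. Outside this event, acceptance implies that every audit
really had at most $r$ wrong answers.

Fix an audit $e$ and condition on the classical history before it. Its probes
are independent of that history and of the joint quantum state. In Steps 2--4
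the user needs a probe only after it has been answered. We may therefore treat
these steps as actions of the accomplice in Theorem~\ref{thm:main}. This adds
$O(mt)$ bits to those the server reads, namely the revealed probes and the
values $\theta$. By that theorem, the probability that audit $e$ has at most
$r$ wrong answers while $b_e<C(x\mid y_e)-\Delta$ is at most $\eps$. A union
bound over $e$ completes the proof.
\end{proof}

\section{Multiple Remote Party Result}

Suppose now that server $i\in\{1,\dots,s\}$ is given $x_i\in\{0,1\}^k$. The
strings may be pieces of a file or identical replicas. All servers may collude,
and they may talk to each other during the audits. From the point of view of
one server, the others are part of its accomplice. Its quantities $E$ and $b$
count its traffic with all of them.

\subsection{Independent Audits}

\begin{theorem}\label{thm:multi}
Under the hypotheses of Theorem~\ref{thm:main}, audit each server with its own
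independent copy of that protocol. Except with probability $s\eps$, every
$E$-bounded server $i$ that is accepted satisfies
\[
|y_i|+b_i\ge C(x_i)-O(mt+\log k),
\]
where $y_i$ is its string and $b_i$ is the number of bits it reads from its
accomplice. The other servers need not be $E$-bounded and need not respond.
\end{theorem}

\begin{proof}
The audits of the other servers use secrets that are independent of the probes
for server $i$, so the accomplice of server $i$ can simulate them. Apply
Theorem~\ref{thm:main} and~\eqref{eq:chain} to each $i$ and take a union bound.
\end{proof}

If $s$ such servers are accepted for replicas of $x$, their storage and
downloads add up to almost $s\,C(x)$. With classical audits, one copy and a few
relayed messages would have been enough.

\subsection{Many Parties, One Hash}

\begin{theorem}\label{thm:multi-onehash}
Theorem~\ref{thm:onehash} holds for a session whose $N$ audits go to the $s$
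servers in turn, with the following changes. The parameter $\ell$ becomes
$\lceil\log k\rceil+\lceil\log s\rceil$, and each audit costs $O(sm\ell)$
further bits. In an audit of server $i$, the string $x$ is replaced by $x_i$,
and $E$, $y_e$ and $b_e$ refer to server $i$.
\end{theorem}

\begin{proof}
Label the servers by distinct points of $\{0,1\}^{\lceil\log s\rceil}$. Let
$\chi_i$ be the multilinear polynomial that is $1$ at the label of server $i$
and $0$ elsewhere on this cube. Put
\[
M(Z,Z')=\sum_i\chi_i(Z')\,M_{x_i}(Z).
\]
The stored hash and the session claim now refer to $M$, which has degree at
most $\ell$. An audit of server $i$ runs as before and ends with a claim about
$M_{x_i}$. Appending the label of $i$ to its point turns it into an equivalent
claim about $M$. To merge it into the session claim, and in the last test, $U$
sends the line to all servers. Each returns the restriction of its own summand,
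and $U$ adds these up as they arrive. The analysis is unchanged.
\end{proof}

\section{Corollaries}

\subsection{Optimal Storage Enforcement}

We first record the relay attack, which shows how many qubits an audit needs.

\begin{theorem}\label{thm:relay}
Consider any verification protocol whose audit consists of $Q$ qubits and $c$
bits, exchanged in a fixed order. If it has verification guarantee
$(E,\eps,\Delta)$ with $E\ge Q$, then $\Delta\ge k-c-2Q$.
\end{theorem}

\begin{proof}
The accomplice keeps $x$ and plays the honest server. The cheating server holds
halves of $Q$ EPR pairs. It forwards every bit and teleports every qubit. It is
$Q$-bounded, it is always accepted, and $b\le c+2Q$. Its string $y$ does not
depend on $x$, so $C(x\mid y)\ge k$ for some $x$.
\end{proof}

The case $Q=0$ covers classical audits. Slightly more than $E$ qubits
are enough to defeat this attack and every other.

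\begin{corollary}\label{cor:optimal}
Fix $0<\eta<1$. For all $k$, $E$ and $\eps$ there is a verification protocol
with resource bound $(O(Q),Q,Q)$ and verification guarantee $(E,\eps,O(Q))$,
where
\[
Q\le(1+\eta)E+O_\eta\big(\log k\,(\lambda+\log\log k)\big).
\]
The user sends only BB84 qubits, and she tolerates a constant fraction of wrong
answers.
\end{corollary}

\begin{proof}
Choose $0<\rho\le1/2$ with $4h(\rho)\le\eta/8$. Use the polynomial code with
any $m\ge(16/\eta)\log(4k)$. By Lemma~\ref{lem:code},
\[
2\log(1/\mu)-2=m-2\log(4k)\ge(1-\eta/8)\,m .
\]
Let $t$ be the least integer such that
\[
t\ge(4/\rho)\ln(24m/\eps)\qquad\text{and}\qquad
(1-\eta/4)\,mt\ge E+2\lambda+7,
\]
and let $r=\lfloor\rho t/4\rfloor$. The first inequality
gives~\eqref{eq:condA}, and the second gives~\eqref{eq:condB}. Moreover
\begin{equation}\label{eq:size}
mt\le(1+\eta)E+O_\eta\big(m(\lambda+\log m)\big).
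\end{equation}
Apply Theorem~\ref{thm:main} with the least permitted $m$, and put $Q=mt$.
\end{proof}

\subsection{Storage Enforcement with Small Memory}

\begin{corollary}\label{cor:small}
Fix $0<\eta<1$. Let $E\le k$ and $\Lambda=\log(ksN/\eps)$. There is a session
of $N$ audits of $s$ servers in which the user has $O_\eta(\Lambda^2)$ bits of
memory and each audit has at most $(1+\eta)E+O_\eta(\Lambda^2)$ qubits. Suppose
that each server is $E$-bounded in each of its audits. Then, except with
probability $\eps$, the user rejects unless
\[
|y_e|+b_e\ge C(x_i)-O(E)-O_\eta(\Lambda^2)
\]
for every server $i$ and every audit $e$ of that server. The pre-processing
step and each honest reply take one pass over the data, with
$\mathrm{poly}(\Lambda)$ bits and qubits of workspace and
$\mathrm{poly}(\Lambda)$ operations per data symbol.
\end{corollary}

\begin{proof}
Choose $\rho,t,r$ as in the previous proof, with $\lambda$ replaced by
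$\lambda+\lceil\log 2N\rceil$ and with $m=c_1\lceil\Lambda\rceil$ for an integer
$c_1\ge48/\eta$. Then $t=O_\eta(k+m)$, with a constant that does not depend on
$c_1$. So $(2Nt+1)\ell/(2^m-1)\le\eps/2$ once $c_1$ is large enough in terms of
$\eta$. The bounds follow from Theorem~\ref{thm:multi-onehash},
\eqref{eq:size} and~\eqref{eq:chain}.

The hash, the claimed values and the restrictions to lines are linear in the
symbols $a_j$, so they can be accumulated in one pass. The unitary $O_x$ is the
product over $j$ of the diagonal gates with entries
$(-1)^{\tr(a_j\beta^{2j+3})}$. To apply one of them, the server computes
$\beta^{2j+3}$ reversibly, applies phase flips selected by the classical symbol
$a_j$, and uncomputes.
\end{proof}

In particular, the honest server never needs to access its storage in
superposition.

\subsection{Erasure on a Networked Machine}

\begin{corollary}\label{cor:virus}
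Let a machine have $K$ bits of classical memory, with contents $y_0$. Send it a
uniformly random $x\in\{0,1\}^k$ and run the audit of
Corollary~\ref{cor:optimal}. Suppose that it acts as an $E$-bounded server whose
string $y$ is the content of its memory when the audit starts. Then, except
with probability $2\eps$, the user rejects unless
\[
C(y)-C(y\mid y_0)\le(K-k)+b+O(Q).
\]
\end{corollary}

\begin{proof}
Except with probability $\eps$, we have $C(x\mid y_0)\ge k-\lambda$. Except with
a further probability $\eps$, the user rejects or $C(x\mid y)\le b+O(Q)$. If
both bounds hold, then~\eqref{eq:chain} gives $C(y\mid y_0)\ge k-b-O(Q)$, since
$\lambda+\log k=O(Q)$. Finally, $C(y)\le K+O(1)$.
\end{proof}

The left side is the information that the new memory shares with the old one.
As in~\cite{HKRU}, this limits how much can survive. It does not exclude a
virus that fits within the slack.

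\appendix

\section{Comparison with Earlier Work}\label{app:tables}

\begin{table}[htbp]
\centering
\caption{What different audits assume about an accomplice. The assumptions in
the last three rows are incomparable: we allow a nearby accomplice, but we
limit quantum resources and charge for downloads.}
\label{tab:compare}
\medskip
\small
\begin{tabular}{llll}
\toprule
Scheme & Channel & Timed & Assumption on the accomplice\\
\midrule
Perito--Tsudik~\cite{PT10} & classical & no & absent during the audit\\
Husain et al.~\cite{HKRU} & classical & no & absent during the audit\\
Bursuc et al.~\cite{BGMT24} & classical & yes & far away\\
Laeuchli--Trujillo-Rasua~\cite{LT25} & quantum & yes & far away\\
This paper & quantum & no & server stores or exchanges $\le E$ qubits\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:compare} lists the audits closest to ours. Cryptographic proofs
of replication~\cite{MRPDP,DGO19} take a different route and encode each replica
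differently. They address the total storage of computationally bounded servers,
and they do not say which server holds it.

Several ideas that we use come from elsewhere. The plan of list decoding a
server's behavior and then describing $x$ is that of Husain et
al.~\cite{HKRU}. \v{S}kori\'c~\cite{Skoric} used unknown quantum challenges to
stop an attacker from emulating a physical token by measuring the challenge.
That work does not concern the storage or communication needed for a file.
Quantum position verification also faces colluders with few
qubits~\cite{BCS22}, and Behera and Goyal~\cite{BG26} force such colluders to
use up their entanglement. Bartusek et al.~\cite{BHOY26} localize unclonable
states and functionalities by timing, in the ideal obfuscation model. Our file
is classical and is known to the accomplice.

Bounding entanglement dimension through measurements in unbiased bases is
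familiar from quantum steering~\cite{steering}. Our probe, which treats one
random qubit differently from all the others, is a prepare-and-send form of
the test that Huang, Preskill and Soleimanifar~\cite{HPS24} use to certify
states. Keeping one secret evaluation of a low-degree polynomial, and reducing
many claims to it, comes from work on delegated and streaming
computation~\cite{GKR08,CTY,CCMTV15}. The contribution of this paper is the
lower bound of Theorem~\ref{thm:main} on storage plus download, with its sharp
threshold in $E$ and its tolerance of revealed challenges, and the audits that
follow from it.

\end{document}
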